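\documentclass[11pt,twoside]{article}
\usepackage{amsmath,amssymb}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}
\newtheorem{algorithm}[proposition]{Algorithm}
\newenvironment{proof}{{\noindent \bf Proof:}}{\hfill $\fbox{}$ \vspace*{5mm}}
\numberwithin{equation}{section}

\newcommand{\cm}{\mathcal{M}}
\newcommand{\ct}{\mathcal{T}}
\newcommand{\cz}{\mathcal{Z}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\D}{{\rm D}}
\newcommand{\grad}{{\rm grad\,}}
\newcommand{\dv}{{\rm div\,}}
\newcommand{\lm}{\lambda_{\max}}
\newcommand{\BE}{\begin{equation}}
\newcommand{\EE}{\end{equation}}

\begin{document}

\title{A Sphere Theorem for the Riemannian Derivative-Free Polak-Ribi\`ere-Polyak Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
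\maketitle

\begin{abstract}
We ask when the Riemannian derivative-free Polak-Ribi\`ere-Polyak method of Yao, Zhao, Bai and Jin can be guaranteed to find a zero of a smooth vector field on a closed connected manifold of dimension $n\ge2$. We first consider a large sufficient decrease constant (or a field that has been scaled down) and small non-monotone tolerances. In this range, unless the manifold is a twisted sphere, there is an open and dense set of fields for each of which the method fails from an open set of initial points. It also fails in this way for every gradient field with finitely many zeros, unless the manifold is homeomorphic to a sphere. On twisted spheres, an open set of fields is solved from almost every point. Then we construct exceptional fields by convex integration. They have nondegenerate zeros, and for all line search constants they are solved from almost every point once the tolerances are small enough. Such fields exist if and only if $n$ is odd or the Euler characteristic is positive. Finally, an example on the real line shows that strict monotonicity does not guarantee convergence to a zero for all admissible parameters.
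\end{abstract}

{\bf Keywords.} Tangent vector field, derivative-free method, non-monotone line search, sphere theorem, Euler characteristic, convex integration.

\vspace{3mm}
{\bf AMS subject classifications.} 65K05, 65H20, 90C56, 57R25.

\section{Introduction}\label{sec1}

Let $\cm$ be a closed (compact, without boundary) and connected Riemannian manifold of dimension $n\ge2$. Let $F$ be a smooth tangent vector field on $\cm$, with Jacobian $JF(X)[\xi]=\nabla_\xi F$. We consider the equation $F(X)=0_X$, together with the two functions
\[
f(X):=\tfrac12\|F(X)\|^2,\qquad q(X):=\D f(X)[F(X)]=\langle JF(X)[F(X)],F(X)\rangle .
\]
A zero $X$ is called \emph{nondegenerate} if $JF(X)$ is invertible. It is called \emph{definite} if the quadratic form $\langle JF(X)[\xi],\xi\rangle$ is positive definite or negative definite.

Residual methods use only values of $F$. They search along $\pm F$, possibly corrected by the previous direction, and control $f$ by a non-monotone line search. Euclidean methods of this kind were developed in \cite{CL09,CMR06,ML14}. Yao, Zhao, Bai and Jin \cite{YZBJ} carried the Polak-Ribi\`ere-Polyak (PRP) version over to manifolds and applied it to Oja's field and the trace ratio field on Stiefel manifolds. Their convergence result \cite[Theorem 3.4]{YZBJ} covers all admissible parameters, but it is an alternative: either $\liminf\|F(X_k)\|=0$, or $q$ vanishes at every accumulation point. They exclude the second case when the Jacobian is definite. On a closed manifold the Jacobian cannot be definite everywhere, since its trace $\dv F$ has integral zero.

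In Euclidean space, Grapiglia and Chorobura \cite{GC21} bounded the number of evaluations needed to reach an approximate form of the alternative. Birgin and Mart\'inez \cite{BM20} obtained stationary points of $f$ by adding random directions. These results leave open for which fields, and on which manifolds, the second case can be discarded for the method as it stands. The question is in the spirit of McMullen's theorem on generally convergent root finders \cite{M87}, and of the topological consequences of a global Polyak-\L ojasiewicz inequality found by Boumal, Criscitiello and Rebjock \cite{BCR26}. We know of no earlier result of this kind for residual methods.

In this paper we show that the answer is governed by the topology of $\cm$. Let $t_1$ be the sufficient decrease constant of the line search, and let $\delta$ be the sum of its non-monotone tolerances. We call $F$ \emph{generally solvable} if, for all large $t_1$, the method finds a zero from almost every initial point once $\delta$ is small enough. A guarantee valid for all admissible parameters would imply this property. We prove the following.
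\begin{itemize}
\item The generally solvable fields have nonempty interior in the $C^\infty$ topology if and only if $\cm$ is a twisted sphere, that is, two discs glued along their boundaries. On every other $\cm$ they are nowhere dense. If $\cm$ is not homeomorphic to a sphere, no gradient field with finitely many zeros is generally solvable (Theorem \ref{thm:sphere}).
\item A generally solvable field with nondegenerate zeros exists if and only if $n$ is odd or $\chi(\cm)>0$. When it exists, it can be chosen to work for every $t_1>0$ (Theorem \ref{thm:euler}).
\end{itemize}
Both statements hold for every metric, retraction and vector transport. For example, no field with nondegenerate zeros is generally solvable on a surface of genus two, although every field there has a zero. On the three-dimensional torus such fields exist, but arbitrarily small perturbations destroy the property.

Our failure results need $t_1$ to be large and $\delta$ to be small, depending on $F$. For a prescribed $t_1$ they apply to $cF$ for all small $c>0$. We make no failure claim for a fixed field with a small $t_1$, as in the experiments of \cite{YZBJ}.

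Section \ref{sec2} recalls the method and its basic estimates. Section \ref{sec3} gives one criterion for failure and one for success. The sphere theorem is proved in section \ref{sec4}, and the exceptional fields are constructed in section \ref{sec5}. Section \ref{sec6} treats the Stiefel test problems of \cite{YZBJ} and gives a counterexample to \cite[Corollary 3.6]{YZBJ} as stated. Section \ref{sec7} concludes.

\section{The Riemannian Derivative-Free PRP Method}\label{sec2}

We fix a smooth retraction $R$ defined on all of $T\cm$, an associated smooth vector transport $\ct$ \cite[Definitions 4.1.1 and 8.1.1]{AMS08}, and a number $0<\lm<1$. The following is \cite[Algorithm 2.1]{YZBJ} with stopping tolerance zero. We read the symbol $\eta_k$ in its Step 4 as $\delta_k$, and we let the first trial step vary with $k$.

\begin{algorithm}\label{alg}
{\rm (RDF-PRP)}
\begin{description}
\item[{\rm Step 0.}] Take $X_0\in\cm$, $t_1,t_2>0$, $0<\rho<1$, $0<\alpha_{\min}\le\alpha_{\max}$, and numbers $\delta_k>0$ with finite sum $\delta$. Put $\Gamma_0=f(X_0)$, $\Phi_0=1$ and $k=0$.
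\item[{\rm Step 1.}] Stop if $F(X_k)=0$.
\item[{\rm Step 2.}] Put $\Delta X_0=-F(X_0)$. For $k\ge1$ put
\[
\Delta X_k=-F(X_k)+\beta_k\ct_{S_{k-1}}\Delta X_{k-1},\qquad
\beta_k=\frac{\langle F(X_k),F(X_k)-\ct_{S_{k-1}}F(X_{k-1})\rangle}{\|F(X_{k-1})\|^2}.
\]
\item[{\rm Step 3.}] Pick $\alpha\in[\alpha_{\min},\alpha_{\max}]$. Let $\alpha_k$ be the largest of $\alpha,\alpha\rho,\alpha\rho^2,\ldots$ for which $S_k=\alpha_k\Delta X_k$ or, failing that, $S_k=-\alpha_k\Delta X_k$ satisfies
\BE\label{ls}
f(R_{X_k}(S_k))\le\Gamma_k+\delta_k-t_1\|S_k\|^2-t_2\alpha_k^2f(X_k).
\EE
Put $X_{k+1}=R_{X_k}(S_k)$.
\item[{\rm Step 4.}] Pick $\lambda_k\in(0,\lm]$ and put
\[
\Phi_{k+1}=\lambda_k\Phi_k+1,\qquad
\Gamma_{k+1}=\frac{\lambda_k\Phi_k(\Gamma_k+\delta_k)+f(X_{k+1})}{\Phi_{k+1}}.
\]
Increase $k$ by one and return to {\rm Step 1}.
\end{description}
\end{algorithm}

A \emph{run} is a sequence generated with any admissible choices. It \emph{succeeds} if it stops or if $f(X_k)\to0$. Otherwise it \emph{fails}.

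\begin{definition}\label{def:gs}
The field $F$ is \emph{generally solvable} if there is a $t_*$ with the following property. For every $t_1\ge t_*$ and almost every $X_0$, there is a $\delta_*>0$ such that all runs from $X_0$ with $\delta\le\delta_*$ succeed.
\end{definition}

A run for $cF$ with parameters $(\alpha,t_1,t_2,\delta_k)$ is a run for $F$ with parameters $(c\alpha,t_1/c^2,t_2/c^2,\delta_k/c^2)$. Thus a large $t_1$ can always be traded for a small multiple of $F$.

Put $\sigma_k:=\Gamma_k+\delta_k-f(X_{k+1})$. By (\ref{ls}), $\sigma_k\ge t_1\|S_k\|^2+t_2\alpha_k^2f(X_k)$. Step 4 gives $1\le\Phi_k\le1/(1-\lm)$ and $\Gamma_{k+1}=\Gamma_k+\delta_k-\sigma_k/\Phi_{k+1}$. Hence
\begin{eqnarray}
&&0\le\Gamma_{k+1}-f(X_{k+1})\le\lm\sigma_k,\label{e1}\\
&&(1-\lm)\textstyle\sum_{j<k}\sigma_j\le f(X_0)+\delta-\Gamma_k,\label{e2}\\
&&f(X_{k+1})+t_1\|S_k\|^2\le\Gamma_k+\delta_k\le f(X_0)+\delta.\label{e3}
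\end{eqnarray}
In particular $\Gamma_k\ge f(X_k)$, so Step 3 terminates.

Below, $C$ denotes constants that may depend on $F$, $R$, $\ct$, $\lm$ and on auxiliary sets and functions, but not on the run. For $\|S\|\le1$, smoothness and compactness give $\|\ct_S\|\le C$ and $\|F(R_X(S))-\ct_SF(X)\|\le C\|S\|$. Therefore
\BE\label{e4}
\|\Delta X_k+F(X_k)\|\le C\,\frac{\|S_{k-1}\|\,\|\Delta X_{k-1}\|}{\|F(X_{k-1})\|^2}\qquad\mbox{if }\|S_{k-1}\|\le1 .
\EE

The next lemma is essentially \cite[Theorem 3.4]{YZBJ}. We include the proof because we do not impose the global assumptions on $\ct$ made there.

\begin{lemma}\label{lem:alt}
In an infinite run, $\Gamma_k$ and $f(X_k)$ have a common limit $f_\infty$, and $f_\infty\le\Gamma_k+\delta$ for all $k$. If $f_\infty>0$, then $q$ vanishes at every accumulation point.
\end{lemma}

\begin{proof}
The sequence $\Gamma_k-\sum_{j<k}\delta_j$ is nonincreasing and bounded below. So $\Gamma_k$ converges, and its limit is at most $\Gamma_k+\delta$ for every $k$. By (\ref{e2}), $\sigma_k\to0$. By (\ref{e1}), $f(X_k)$ has the same limit as $\Gamma_k$.

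Let $f_\infty>0$. Then $S_k\to0$ and $\alpha_k\to0$. By (\ref{e4}), $\Delta X_k$ is bounded and $\|\Delta X_k+F(X_k)\|\to0$. For large $k$, the step length $a=\alpha_k/\rho$ was rejected with both signs. Since $\Gamma_k\ge f(X_k)$, this gives $f(R_{X_k}(\pm a\Delta X_k))\ge f(X_k)-O(a^2)$. Taylor's formula yields $\D f(X_k)[\Delta X_k]=O(a)$, and so $q(X_k)\to0$.
\end{proof}

\section{Convergence Analysis}\label{sec3}

By an \emph{orbit} we mean an integral curve of $F$. We first show that, for large $t_1$, an entire run moves very little across the orbits, however many steps it takes.

\begin{lemma}\label{lem:drift}
Let $K\subset\cm$ be a compact set on which $F\ne0$. Let $\psi$ be a smooth function on $\cm$ with $\D\psi[F]=0$ on $K$. There are constants $t_0$ and $C$ such that, if $t_1\ge t_0$, $\delta\le1$ and $X_0,\ldots,X_{k-1}\in K$, then
\BE\label{drift}
|\psi(X_k)-\psi(X_0)|\le\frac{C}{t_1}\big(f(X_0)+\delta-\Gamma_k\big).
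\EE
\end{lemma}

\begin{proof}
By (\ref{e3}), $\|S_j\|\le C/\sqrt{t_1}$ for all $j$. Put $S_{-1}=0$. If $t_0$ is large, induction with (\ref{e4}) gives, for $j<k$,
\[
\|\Delta X_j\|\le2\max_K\|F\|,\qquad
\|\Delta X_j+F(X_j)\|\le C\|S_{j-1}\|\le\tfrac12\min_K\|F\|.
\]
Thus $\|\Delta X_j\|\ge\frac12\min_K\|F\|$, and so $\alpha_j\le C\|S_j\|$. Since $\D\psi[F]=0$ on $K$,
\[
|\D\psi(X_j)[S_j]|=\alpha_j\big|\D\psi(X_j)[\Delta X_j+F(X_j)]\big|\le C\|S_j\|\,\|S_{j-1}\|.
\]
Taylor's formula gives $|\psi(X_{j+1})-\psi(X_j)|\le C(\|S_j\|^2+\|S_{j-1}\|^2)$. We sum over $j<k$ and use $t_1\|S_j\|^2\le\sigma_j$ together with (\ref{e2}).
\end{proof}

We call $X$ a \emph{dip} of $F$ if $f$ exceeds $f(X)$ both at an earlier point and at a later point of the orbit through $X$. The dips form an open set. By continuous dependence of orbits, the fields that have a dip form a $C^1$-open set. If there is no dip, then $f$ is quasi-concave along every orbit.

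\begin{theorem}\label{thm:dip}
For every compact set of dips there are $t_*,\delta_*,\tau>0$ such that every run that starts in this set with $t_1\ge t_*$ and $\delta\le\delta_*$ satisfies $\|F(X_k)\|\ge\tau$ for all $k$. In particular, a field with a dip is not generally solvable.
\end{theorem}

\begin{proof}
By compactness, it suffices to treat a neighborhood of one dip $\bar X$. Choose $\ell>f(\bar X)$ such that $f$ exceeds $\ell$ on both halves of the orbit through $\bar X$. Let $(s_-,s_+)\ni0$ be the maximal time interval on which $f<\ell$. The corresponding closed orbit segment is simple, since otherwise the orbit would be periodic with $f\le\ell$ throughout. Hence there are flow box coordinates $(s,y)\in\R\times\R^{n-1}$ near the segment in which $F=\partial_s$ and $\bar X=(0,0)$.

Put $\eta=(\ell-f(\bar X))/3$. Choose $r>0$ so small that the box $K=[s_-,s_+]\times\{\|y\|\le r\}$ lies in the chart and $f>\ell-\eta$ on its two end faces. Let $O\subset K$ be an open neighborhood of $\bar X$ on which $\|y\|<r/2$ and $f<\ell-2\eta$. Take $X_0\in O$ and $\delta\le\min\{1,\eta\}$.

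Suppose that $X_k$ is the first iterate outside $K$. By (\ref{e3}), it lies within distance $C/\sqrt{t_1}$ of $K$. We apply Lemma \ref{lem:drift} to the coordinates $y_i$, multiplied by a cutoff function equal to one near $K$. For large $t_1$ this gives $\|y(X_k)\|\le r/2+C/t_1<r$. So $X_k$ is within distance $C/\sqrt{t_1}$ of an end face. For large $t_1$ it follows that $f(X_k)>\ell-\eta>f(X_0)+\delta$, contrary to (\ref{e3}). The run therefore stays in $K$, and we take $\tau=\min_K\|F\|$.
\end{proof}

The same lemma shows that local maxima of $f$ along orbits do no harm.

\begin{theorem}\label{thm:ridge}
Suppose that all zeros of $F$ are definite and that
\BE\label{ridge}
\D q[F]<0\quad\mbox{on}\quad\Sigma:=\{X\in\cm\mid q(X)=0,\ F(X)\ne0\}.
\EE
Then $F$ is generally solvable. These hypotheses define a $C^2$-open set of fields.
\end{theorem}

\begin{proof}
Near a definite zero the Jacobian is definite, so $q\ne0$ there except at the zero itself. Hence $\Sigma$ is a compact hypersurface transverse to $F$. The Jacobian stays definite on small balls around the zeros under $C^1$-small perturbations. On the compact complement of these balls, $F\ne0$ and at each point $q\ne0$ or $\D q[F]<0$. This persists under $C^2$-small perturbations, which proves openness.

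By (\ref{ridge}), $q$ has at most one zero along a nonconstant orbit. So $f$ has a limit at each end of the orbit and is constant on each limit set. On these invariant sets $q=\D q[F]=0$, so they consist of zeros of $F$. Thus $f$ tends to $0$ at both ends. The orbit meets $\Sigma$ exactly once, at the maximum of $f$.

For $F(X)\ne0$, let $\psi(X)$ be the maximum of $f$ on the orbit through $X$. By transversality $\psi$ is smooth. We have $\D\psi[F]=0$, $\psi=f$ on $\Sigma$, and $\psi>f$ off $\Sigma$. Put $\ell=\min_\Sigma f>0$ and $K=\{f\ge\ell/2\}$. We cut off $\psi$ near the zeros without changing it near $K$.

Consider a failing run from $X_0\notin\Sigma$. By Lemma \ref{lem:alt}, it has an accumulation point $X_*\in\Sigma$, and $f_\infty=f(X_*)\ge\ell$. For $\delta\le1$ and large $t_1$, (\ref{e3}) gives $|f(X_{k+1})-f(X_k)|\le C/\sqrt{t_1}$. Then (\ref{e1}) and induction give
\[
\Gamma_k-f(X_k)\le\frac{\delta+C/\sqrt{t_1}}{1-\lm}.
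\]
Since $\ell\le f_\infty\le\Gamma_k+\delta$, all iterates lie in $K$ once $t_1$ is large and $\delta$ is small, independently of $X_0$. Take also $t_1\ge\max\{t_0,C\}$ in Lemma \ref{lem:drift}. Passing to the limit in (\ref{drift}) along a subsequence gives
\[
\psi(X_0)-\psi(X_*)\le f(X_0)+\delta-f(X_*).
\]
As $\psi(X_*)=f(X_*)$, this says $\delta\ge\psi(X_0)-f(X_0)>0$. For smaller $\delta$, every run from $X_0$ therefore succeeds.
\end{proof}

\section{The Sphere Theorem}\label{sec4}

We start with the restriction that the absence of dips places on a zero.

\begin{lemma}\label{lem:semi}
Suppose that $F$ has no dip. Let $X_*$ be a nondegenerate zero and put $J=JF(X_*)$. Then the quadratic form $\langle Jv,v\rangle$ does not take both signs.
\end{lemma}

\begin{proof}
In normal coordinates at $X_*$, as $\epsilon\to0$, the fields $F(\epsilon x)/\epsilon$ converge locally in $C^1$ to $Jx$, and $f(\epsilon x)/\epsilon^2$ converges locally uniformly to $\frac12\|Jx\|^2$. A dip of the linear field would thus produce a dip of $F$. Since $J$ is invertible, it follows that $N_v(s):=\|e^{sJ}v\|^2$ is quasi-concave for every $v$.

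Suppose that the form takes both signs. If $\langle Jv,v\rangle<0$, then $N_v'(0)<0$, so $N_v$ is nonincreasing on $[0,\infty)$. Such vectors form an open set and hence span the space. Thus $e^{sJ}$ is bounded for $s\ge0$. The vectors with $\langle Jv,v\rangle>0$ show in the same way that it is bounded for $s\le0$.

Consequently $J$ is diagonalizable over $\mathbb{C}$ with imaginary eigenvalues, and $e^{s_jJ}\to I$ for some sequence $s_j\to\infty$. Then $N_v(s_j)\to N_v(0)$. This is impossible when $N_v$ is nonincreasing on $[0,\infty)$ and $N_v'(0)<0$.
\end{proof}

A zero is a \emph{sink} if it is asymptotically stable for the flow of $F$, and a \emph{source} if it is so for the reversed flow.

\begin{lemma}\label{lem:two}
Suppose that $F$ has finitely many zeros, each a sink or a source, and that every orbit converges to a zero in each time direction. Then there is exactly one sink and exactly one source.
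\end{lemma}

\begin{proof}
Since $n\ge2$, the complement of the sources is connected. It is the disjoint union of the open basins of the sinks, so there is exactly one sink. Reversing time gives the claim for sources.
\end{proof}

We use three classical facts.
\begin{itemize}
\item The fields whose zeros are all hyperbolic are $C^\infty$-dense \cite{PM82}.
\item A twisted sphere is homeomorphic to $S^n$ and carries a Morse function with exactly two critical points \cite{Mi65}.
\item A closed manifold carrying a smooth function with exactly two critical points, degenerate or not, is homeomorphic to $S^n$. This is Reeb's theorem as extended by Milnor and Rosen; see \cite[Theorem 4.1 and the remarks after it]{Mi63}.
\end{itemize}

\begin{theorem}\label{thm:sphere}
Give the space of smooth vector fields on $\cm$ the $C^\infty$ topology.
\begin{enumerate}
\item[{\rm (a)}] If $\cm$ is not a twisted sphere, then the fields that have a dip form an open and dense set. Hence the generally solvable fields are nowhere dense.
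\item[{\rm (b)}] If $\cm$ is not homeomorphic to $S^n$, then every gradient field with finitely many zeros has a dip, and so is not generally solvable.
\item[{\rm (c)}] If $\cm$ is a twisted sphere, then there is a gradient field with a $C^2$-neighborhood of generally solvable fields.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Openness was noted in section \ref{sec3}. Suppose that some nonempty open set $\mathcal{O}$ of fields contains no field with a dip. Choose $F\in\mathcal{O}$ with hyperbolic zeros. By Lemma \ref{lem:semi}, the real parts of the eigenvalues at each zero all have one sign. So each zero is a sink or a source.

Along an orbit, $f$ is quasi-concave and therefore has a limit at each end. Suppose that one such limit is positive. The corresponding limit set then contains a nonconstant orbit on which $f$ is constant. Take a smooth function $b$ with values in $[0,1]$ that equals $1$ at a point of this orbit and vanishes at an earlier point and at a later point. For small $\epsilon>0$, the field $(1-\epsilon b)F$ lies in $\mathcal{O}$, has the same orbits up to parametrization, and has a dip. This is a contradiction.

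So all these limits are zero. Limit sets are connected and the zeros are finite in number, so every orbit converges to a zero in each direction. By Lemma \ref{lem:two}, there is one sink and one source. Surround them by small discs whose boundaries are transverse to $F$. Every nonconstant orbit crosses each boundary once, so the flow identifies the region between the discs with $S^{n-1}\times[0,1]$. Thus $\cm$ is a twisted sphere.

(b) Let $F=\grad h$ have finitely many zeros and no dip. Suppose that a zero $X_*$ is not a strict local extremum of $h$. Punctured balls are connected, so there are points $Y_j\to X_*$, $Y_j\ne X_*$, with $h(Y_j)=h(X_*)$. Let $B$ be a small closed ball around $X_*$ containing no other zero.

A half-orbit of a gradient field that stays in $B$ converges to $X_*$. This cannot happen for the orbit through $Y_j$, because $h$ is strictly monotone on it. So this orbit meets $\partial B$ in both time directions. Since $f(Y_j)\to0$ and $\min_{\partial B}f>0$, the point $Y_j$ is a dip for large $j$, a contradiction.

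Hence each zero is a strict local extremum, and so a sink or a source. By Lemma \ref{lem:two}, $h$ has exactly two critical points. Thus $\cm$ is homeomorphic to $S^n$.

(c) Let $h$ be a Morse function with two critical points and $\min h<0<\max h$. For $N>0$, the field $F=e^{-Nh^2}\grad h$ is a gradient, and its two zeros are definite. Away from them put $E=\grad h/\|\grad h\|^2$ and $u=\ln\|F\|$. Since $\D h[E]=1$,
\[
\D u[E]=-2Nh+w,\qquad w:=\frac{{\rm Hess}\,h(\grad h,\grad h)}{\|\grad h\|^4}.
\]
Both terms are positive near the minimum and negative near the maximum, on punctured neighborhoods that do not depend on $N$. On the compact remainder of $\cm$, the derivative of $\D u[E]$ along $E$ equals $-2N+\D w[E]$, which is negative for large $N$. Now $F$ is a positive multiple of $E$, and $q$ is a positive multiple of $\D u[E]$. So (\ref{ridge}) holds, and Theorem \ref{thm:ridge} applies.
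\end{proof}

\section{Exceptional Fields}\label{sec5}

Theorem \ref{thm:sphere} leaves room for generally solvable fields that are neither gradients nor stable under perturbation. We now construct them. The plan is to find a flow in which almost every orbit reaches a sink, and then to rescale the field so that every point with $q=0\ne F$ lies at the top level of $f$. The rescaling uses a summation familiar from the construction of Lyapunov functions \cite{Co78}.

\begin{lemma}\label{lem:rescale}
Let $V$ be a smooth field whose zeros are all definite, and let $\cz$ be its zero set. Suppose that almost every orbit converges to a zero in forward time. Then there is a smooth positive function $g$, equal to one near $\cz$, such that $F=gV$ has the following properties, with $\ell=\max f$.
\begin{enumerate}
\item[{\rm (i)}] The set $\{f=\ell\}$ has measure zero.
\item[{\rm (ii)}] We have $q\ne0$ on $\{0<f<\ell\}$.
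\end{enumerate}
Consequently, every run for $F$ with $f(X_0)+\delta<\ell$ succeeds, whatever the other parameters are.
\end{lemma}

\begin{proof}
Put $f_0=\frac12\|V\|^2$. For small $\epsilon$, the set $\{f_0\le\epsilon\}$ is a disjoint union of closed balls, one around each zero, on which $\D f_0[V]\ne0$ off $\cz$. This derivative is negative in the balls around sinks and positive in the balls around sources.

Choose a smooth function $\vartheta$ that is negative inside the source balls, zero on their boundaries, and positive elsewhere. Let $\varphi_s$ be the flow of $Y=\vartheta V$. Then $\D f_0[Y]<0$ on $\{0<f_0<\epsilon\}$. Let $U$ be the open set of points whose forward $Y$-orbit enters $\{f_0<\epsilon\}$. It contains the open source balls. An orbit of $V$ that starts outside the closed source balls never enters them. So $U$ also contains almost every point outside them, and $U$ has full measure.

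Take smooth nonincreasing functions $\eta_0,\eta$ on $[0,\infty)$ that vanish on $[\epsilon,\infty)$ and satisfy
\[
\eta_0'=-1,\ \ \eta'=0\ \ \mbox{on }[0,\epsilon/2],\qquad
\eta_0'<0,\ \ \eta'<0\ \ \mbox{on }(\epsilon/2,\epsilon).
\]
Let $\{s_j\}$ be dense in $[0,\infty)$. Choose numbers $c_j>0$ so small that
\[
G:=\eta_0\circ f_0+\sum_jc_j\,\eta\circ f_0\circ\varphi_{s_j}
\]
converges in $C^\infty(\cm)$. Then $G>0$ on $U$ and $G=0$ off $U$.

Each term has a nonnegative derivative along $Y$. On $\{0<f_0<\epsilon\}$, the derivative of the first term is positive. The orbit of any other point of $U\setminus\cz$ lies in $\{\epsilon/2<f_0<\epsilon\}$ at some time $s_j$, and then the derivative of the $j$th term is positive. Hence $\D G[Y]>0$ on $U\setminus\cz$.

On the forward invariant set $\{f_0\le\epsilon/2\}$ we have $G=\ell-f_0$, where $\ell:=\eta_0(0)+\eta(0)\sum_jc_j$. Put $f=\ell-G$. On $U\setminus\cz$ this function decreases strictly to $0$ along $Y$, and off $U$ it equals $\ell$. So $f>0$ off $\cz$, and $f=f_0$ near $\cz$. Thus $g=\sqrt{f/f_0}$ extends smoothly by $1$ to $\cz$, and $F=gV$ satisfies $\frac12\|F\|^2=f$.

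Property (i) holds because $\{f=\ell\}=\cm\setminus U$. Property (ii) holds because $F$ is a nonzero multiple of $Y$ on $U\setminus\cz$. Finally, a failing run with $f(X_0)+\delta<\ell$ would have an accumulation point with $0<f<\ell$ and $q=0$, by Lemma \ref{lem:alt}. This contradicts (ii).
\end{proof}

To make almost every orbit reach a sink, we make the flow expand volume away from the zeros, as in Rantzer's criterion \cite{Ra01}. The difficulty is to do so without creating new zeros. We adapt the argument by which Gromov deforms nonvanishing fields into divergence-free ones \cite{EM02,Gr86}; see also Asimov \cite{As76}.

Let $J^1\mathcal{E}$ be the bundle of $1$-jets of sections of a vector bundle $\mathcal{E}$. A \emph{principal subspace} consists of all jets at a point that have a given value and a given derivative along a given tangent hyperplane. An open set $\mathcal{R}\subset J^1\mathcal{E}$ is \emph{ample} if every path component of its intersection with a principal subspace has that whole subspace as its convex hull. We use the following part of Gromov's convex integration theorem \cite[Section 2.4.3]{Gr86}, \cite[Chapter 18]{EM02}.

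\begin{quote}
\emph{Let $\mathcal{R}$ be open and ample. Suppose that $\mathcal{R}$ has a section which, near a closed subset $A$ of the base, is the jet of a section $\Pi_0$ of $\mathcal{E}$. Then there is a smooth section $\Pi$ of $\mathcal{E}$ whose jet lies in $\mathcal{R}$ everywhere and which equals $\Pi_0$ near $A$.}
\end{quote}

\begin{lemma}\label{lem:flow}
Let $n\ge3$. Let $F_0$ be a smooth field whose zeros are all definite and include a sink. Then there is a smooth field $V$ with the same zeros, equal to $F_0$ near them, almost all of whose orbits converge to a sink in forward time.
\end{lemma}

\begin{proof}
Choose balls around the zeros of $F_0$ as in the preceding proof, and let $W$ be the complement of their interiors. It is compact and connected. The field $F_0$ points out of $W$ on the spheres around sinks and into $W$ on the spheres around sources.

We first find a field $V_0$ on $W$ with positive divergence. Near $\partial W$, let $u$ be the flow time of $F_0$ measured from $\partial W$, so that $\D u[F_0]=1$. Choose a smooth positive function $g$ on $\cm$ that equals $1$ near the zeros, $e^{Nu}$ near the source spheres, and $ae^{Nu}$ near the sink spheres. For large $N$ we have $\dv(gF_0)=g(N+\dv F_0)>0$ near $\partial W$. For large $a$, the outward flux of $gF_0$ through $\partial W$ is positive, so $\int_W\dv(gF_0)>0$.

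Hence there is a smooth positive function $\varrho$ on $W$ that equals $\dv(gF_0)$ near $\partial W$ and has the same integral. The difference $\varrho-\dv(gF_0)$ has integral zero and compact support in the connected interior of $W$. It is therefore the divergence of a field with compact support there. Adding this field to $gF_0$, we obtain $V_0$ with $\dv V_0=\varrho$ and $V_0=gF_0$ near $\partial W$.

Next we remove the zeros of $V_0$. For a section $\Pi$ of $\mathcal{E}=\Lambda^2TW$, let $L\Pi$ be the vector field with components $\sum_j\nabla_j\Pi^{ij}$. By antisymmetry, $\dv L\Pi=0$. The operator $L$ is induced by a surjective bundle map $J^1\mathcal{E}\to TW$, which we also denote by $L$. Over the interior of $W$ consider the open set
\[
\mathcal{R}=\{z\in J^1\mathcal{E}\mid V_0+Lz\ne0\}.
\]
A principal subspace has the form $\{z+\omega\otimes B\mid B\in\Lambda^2T_XW\}$, where $\omega$ is a nonzero covector. The vectors $L(\omega\otimes B)$, with components $\sum_jB^{ij}\omega_j$, fill the hyperplane $\ker\omega$. So the complement of $\mathcal{R}$ in a principal subspace is empty or is an affine subspace of codimension $n-1\ge2$. Thus $\mathcal{R}$ is ample.

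Apply a smooth right inverse of the bundle map $L$ to $gF_0-V_0$. This gives a section of $\mathcal{R}$, because $gF_0\ne0$ on $W$. The section vanishes near $\partial W$. By Gromov's theorem there is a $\Pi$, vanishing near $\partial W$, such that $V:=V_0+L\Pi$ has no zero in $W$. Moreover $\dv V=\varrho>0$ on $W$. We extend $V$ to the balls by $gF_0$.

Let $\Lambda$ be the compact set of points whose forward $V$-orbit stays in $W$. The time $s$ map sends $\Lambda$ into itself and multiplies its volume by at least $e^{s\min\varrho}$. So $\Lambda$ has measure zero. An orbit can leave $W$ only by entering a sink ball, and it then converges to the sink. A nonconstant orbit in a source ball enters $W$. Hence every point other than a source converges to a sink, unless it lies in a preimage of $\Lambda$ under an integer time map. These preimages form a null set.
\end{proof}

\begin{theorem}\label{thm:euler}
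The following statements are equivalent.
\begin{enumerate}
\item[{\rm (a)}] There is a generally solvable field on $\cm$ whose zeros are nondegenerate.
\item[{\rm (b)}] Either $n$ is odd or $\chi(\cm)>0$.
\item[{\rm (c)}] There is a smooth field with definite zeros such that $f<\max f$ almost everywhere and every run with $f(X_0)+\delta<\max f$ succeeds, for all values of the other parameters.
\end{enumerate}
If $n$ is even, then every field as in {\rm (a)} has exactly $\chi(\cm)$ zeros.
\end{theorem}

\begin{proof}
Clearly (c) implies (a).

Assume (a), and let $n$ be even. The field has at least one zero, and by Theorem \ref{thm:dip} it has no dip. By Lemma \ref{lem:semi}, at each zero one of the invertible maps $\pm J$ has no negative eigenvalue, and hence has positive determinant. As $n$ is even, $\det J>0$. By the Poincar\'e-Hopf theorem, the number of zeros equals $\chi(\cm)$, which is therefore positive. This proves (b) and the last claim.

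Assume (b), and let $n\ge3$. By Hopf's theorem \cite{Ho27}, finitely many local fields with isolated zeros, whose indices add up to $\chi(\cm)$, extend to a smooth field on $\cm$ with no other zeros. If $n$ is even, we prescribe $\chi(\cm)$ zeros with the local form $-x$, each of index $1$. If $n$ is odd, then $\chi(\cm)=0$, and we prescribe one zero with the local form $-x$ and one with the local form $x$. The Jacobians at these zeros are $\mp I$, so they are definite in every metric. Lemmas \ref{lem:flow} and \ref{lem:rescale} now give (c).

If $n=2$, then $\cm$ is the sphere or the projective plane. On $S^2\subset\R^3$ put
\[
V(x)=(1-x_3^2)(-x_2,x_1,0)+x_3\big((0,0,1)-x_3x\big).
\]
Its only zeros are the poles, where its Jacobian is $-I$. Along an orbit $\dot x_3=x_3(1-x_3^2)$, so every orbit off the equator converges to a pole. Since $V(-x)=-V(x)$, the field descends to the projective plane. In both cases Lemma \ref{lem:rescale} gives (c).
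\end{proof}

Thus a torus carries a generally solvable field with nondegenerate zeros exactly when its dimension is odd. Among closed surfaces, only the sphere and the projective plane carry one.

\section{Examples}\label{sec6}

The first example covers both Stiefel test problems of \cite{YZBJ}.

\begin{example}\label{ex:st}
{\rm Let $m\ge3$ and $1\le p<m$. Give the Stiefel manifold ${\rm St}(p,m)$ the metric induced from $\R^{m\times p}$. Let $h$ be a smooth function on it with $h(XQ)=h(X)$ for all orthogonal $Q$, and suppose that the induced function on ${\rm Grass}(p,m)$ has finitely many critical points. Then $F=\grad h$ is not generally solvable.

Indeed, ${\rm Grass}(p,m)$ has dimension at least two and is not simply connected. By Theorem \ref{thm:sphere}(b), the gradient of the induced function in the quotient metric has a dip. The quotient map is a Riemannian submersion and $F$ is horizontal. So orbits of $F$ project to orbits, with the same values of $f$. Hence $F$ has a dip, and Theorem \ref{thm:dip} applies.

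Oja's field is the case $2h={\rm tr}(X^TAX)$, where the finiteness condition holds if $A$ has distinct eigenvalues. The trace ratio field is the case
\[
2h=\frac{{\rm tr}(X^TAX)}{{\rm tr}(X^TBX)}+{\rm tr}(X^TCX).
\]
The conclusion holds for all data for which there are finitely many stationary subspaces.}
\end{example}

Corollary 3.6 of \cite{YZBJ} asserts that every accumulation point is a zero when $F$ is continuously differentiable and strictly monotone. The discussion preceding it concerns strong monotonicity. The next example shows that the weaker hypothesis is not enough. It also shows, on the real line, that a field without dips can fail.

\begin{example}\label{ex:mono}
{\rm On $\R$, take $R_x(\xi)=x+\xi$, the identity transport, and $F(x)=1+x^3$. This field is strictly monotone, vanishes at $-1$, and satisfies \cite[Assumption 3.1]{YZBJ}. Choose $0<\kappa\le1/2$ with
\[
\lm(1+25\kappa)\le(1-\kappa)^4.
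\]
Let $\delta_k\le\kappa(k+4)^{-4}$ and $1/4<x_0<1/2$. We claim that, for large $t_1$, all iterates lie in $(0,1)$. Then $F(x_k)>1$ for all $k$, and no accumulation point is a zero.

The estimates (\ref{e1}) and (\ref{e3}) do not use compactness. Since $f(x_0)+\delta<1<f(1)$, (\ref{e3}) gives $x_k<1$, and also $|S_k|\le1$ when $t_1\ge1$. We prove by induction that
\[
x_k\ge\frac1{k+4},\qquad\Gamma_k-f(x_k)\le x_k^4.
\]
Both hold for $k=0$. Assume them for $k$, and write $x=x_k$ and $d=|S_k|$. Since $|f'(y)|\le6y^2$ on $[-1,1]$, we have $|f(x_{k+1})-f(x)|\le12(x^2d+d^3)$. Therefore
\[
t_1d^2\le\sigma_k\le(1+\kappa)x^4+12(x^2d+d^3).
\]
As $d\le1$, the ratio $r=d/x^2$ satisfies $(t_1-12)r^2\le2+12r$. So $d\le\kappa x^2$ once $t_1$ exceeds a constant depending only on $\kappa$. It follows that $x_{k+1}\ge x(1-\kappa x)$, and hence $1/x_{k+1}\le1/x+1\le k+5$. By (\ref{e1}),
\[
\Gamma_{k+1}-f(x_{k+1})\le\lm(1+25\kappa)x^4\le(1-\kappa)^4x^4\le x_{k+1}^4 .
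\]
This completes the induction.}
\end{example}

\section{Conclusions}\label{sec7}

We have determined on which closed connected manifolds of dimension at least two the convergence alternative of \cite{YZBJ} can be turned into convergence to a zero, in the sense of Definition \ref{def:gs}. This is possible for an open set of fields exactly on twisted spheres. It is possible for some field with nondegenerate zeros exactly when the dimension is odd or the Euler characteristic is positive. The obstruction needs a large $t_1$ and a small $\delta$, so it limits guarantees that hold for all parameters or for all multiples of a field. We have not determined how large $t_1$ must be for a given field, nor which manifolds carry generally solvable fields with isolated degenerate zeros.

\begin{thebibliography}{99}

\bibitem{AMS08} P.-A. Absil, R. Mahony, and R. Sepulchre, \emph{Optimization Algorithms on Matrix Manifolds}, Princeton University Press, 2008.

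\bibitem{As76} D. Asimov, Homotopy to divergence-free vector fields, \emph{Topology}, 15 (1976), pp. 349--352.

\bibitem{BM20} E. G. Birgin and J. M. Mart\'inez, Secant acceleration of sequential residual methods for solving large-scale nonlinear systems of equations, arXiv:2012.13251.

\bibitem{BCR26} N. Boumal, C. Criscitiello, and Q. Rebjock, Smooth, globally Polyak-\L ojasiewicz functions are nonlinear least-squares, arXiv:2604.07972.

\bibitem{CL09} W. Cheng and D.-H. Li, A derivative-free nonmonotone line search and its application to the spectral residual method, \emph{IMA J. Numer. Anal.}, 29 (2009), pp. 814--825.

\bibitem{Co78} C. Conley, \emph{Isolated Invariant Sets and the Morse Index}, American Mathematical Society, 1978.

\bibitem{EM02} Y. Eliashberg and N. Mishachev, \emph{Introduction to the $h$-Principle}, American Mathematical Society, 2002.

\bibitem{GC21} G. N. Grapiglia and F. Chorobura, Worst-case evaluation complexity of derivative-free nonmonotone line search methods for solving nonlinear systems of equations, \emph{Comput. Appl. Math.}, 40 (2021).

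\bibitem{Gr86} M. Gromov, \emph{Partial Differential Relations}, Springer, 1986.

\bibitem{Ho27} H. Hopf, Vektorfelder in $n$-dimensionalen Mannigfaltigkeiten, \emph{Math. Ann.}, 96 (1927).

\bibitem{CMR06} W. La Cruz, J. M. Mart\'inez, and M. Raydan, Spectral residual method without gradient information for solving large-scale nonlinear systems of equations, \emph{Math. Comp.}, 75 (2006), pp. 1429--1448.

\bibitem{ML14} M. Li, A derivative-free PRP method for solving large-scale nonlinear systems of equations and its global convergence, \emph{Optim. Methods Softw.}, 29 (2014), pp. 503--514.

\bibitem{M87} C. McMullen, Families of rational maps and iterative root-finding algorithms, \emph{Ann. of Math.}, 125 (1987), pp. 467--493.

\bibitem{Mi63} J. Milnor, \emph{Morse Theory}, Princeton University Press, 1963.

\bibitem{Mi65} J. Milnor, \emph{Lectures on the $h$-Cobordism Theorem}, Princeton University Press, 1965.

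\bibitem{PM82} J. Palis and W. de Melo, \emph{Geometric Theory of Dynamical Systems}, Springer, 1982.

\bibitem{Ra01} A. Rantzer, A dual to Lyapunov's stability theorem, \emph{Systems Control Lett.}, 42 (2001), pp. 161--168.

\bibitem{YZBJ} T.-T. Yao, Z. Zhao, Z.-J. Bai, and X.-Q. Jin, A Riemannian derivative-free Polak-Ribi\`ere-Polyak method for tangent vector field, arXiv:1901.04700, 2019.

\end{thebibliography}

\end{document}
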